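# The Cost of the Fast Multipole Method under Steep Complex Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex scaling truncates an unbounded interface by moving its discretization points into complex space. Goodwill, Greengard, Hoskins, Rachh and Wang gave a linear-time fast multipole method (FMM) for such points when the deformation is coordinatewise monotone with Lipschitz constant $L<1$. We ask how the cost of an FMM must grow with $L$. For these deformations and any $L\ge2$, we construct an FMM that, after precomputation, costs $O(N\sqrt L)$ in three dimensions, and $O(N\log L)$ in two dimensions or on one flat interface. The bounds hold at fixed precision for the Laplace and low-frequency Helmholtz kernels. With an extra logarithm, and with $L$ replaced by a condition number, the three-dimensional bound extends to all monotone point sets. We also prove that the square root cannot be avoided on two parallel interfaces, for $N\gtrsim L^{3/2}$, by any scheme of dense translations in which each source reaches each target along one path. This lower bound is sharp up to a constant for expansions of bounded length, and up to $\log^2L$ otherwise.

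## 1. Introduction

Integral equations on infinite interfaces can be truncated with exponentially small error once the interfaces are deformed into complex space. This technique has been developed for layered media [15], water waves [3] and perturbed half-spaces [8]. An iterative solver must then repeatedly sum a Green's function over points $x+i\psi(x)$, which lie outside the scope of the classical FMM [12].

Goodwill, Greengard, Hoskins, Rachh and Wang [11] extended the FMM to this setting. They assume that each component of $\psi$ is a nondecreasing function of the corresponding coordinate, with Lipschitz constant $L<1$. Their expansions converge at the classical rate multiplied by a factor $\chi(L)$, whose formula grows like $L^2$. Read at face value for large $L$, their estimates call for a separation of order $L^2$ boxes, and so for interaction lists with up to $O(L^6)$ entries. Some deterioration is to be expected. As one contour turns vertical, the Laplacian becomes a wave operator, and the singularity of its Green's function spreads from a point to a cone. Yet a steep contour yields more decay per oscillation, so it is natural to ask what steepness really costs. To our knowledge, this question has not been studied.

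In this paper we answer it with three results. Costs refer to one evaluation at fixed precision, after a precomputation that is independent of the densities. For Helmholtz kernels, the upper bounds assume that the point set is a bounded number of wavelengths across.

First, for the deformations of [11] and any $L\ge2$, the cost is $O(N\sqrt L)$. It falls to $O(N\log L)$ in two dimensions or on one flat interface. The algorithm builds ordinary trees on copies of the point set that have been rotated through complex angles.

Second, the coordinatewise structure is not essential. Suppose only that the squared complex distances $\rho_{xy}^2$ lie in the closed upper half-plane and that $|\rho_{xy}^2|\ge|x-y|^2/\Lambda$. Then the cost is $O(N\sqrt\Lambda\log\Lambda)$. The null directions of $\mathbb C^3$ form a two-dimensional sphere, but we show that those seen from one point of such a set, at one scale, lie near a bounded number of Lipschitz curves.

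Third, the exponent $1/2$ is optimal among the translation schemes of Definition 2.1, a class that allows arbitrary clusters and nested expansions. For $N\gtrsim L^{3/2}$, certain tensor grids on two parallel planes force a cost of at least $cN\sqrt L/\log^2L$. The logarithm disappears for expansions of bounded length. Thus one flat interface is cheap at every slope, while two, as in a water wave problem, are not.

Several ingredients come from elsewhere. Cutting a neighborhood of a cone into parabolic pieces and rescaling them is standard in harmonic analysis [16, 17]. Related decompositions underlie fast algorithms for oscillatory kernels [5, 7], and the effect of curvature on approximate range searching is studied in [2]. Our count of interactions across scales follows the idea of well-separated pairs [4]. The lower bound is modeled on incidence lower bounds for range searching [6, 9] and on bounds for cancellation-free circuits [14]. Those results concern zero-one matrices, whereas here the matrix is dense and may be compressed to low rank.

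## 2. Background

### 2.1. Complexified kernels

For $z\in\mathbb C^3$, let $|z|$ be the Euclidean norm and set
$$Q(z)=z_1^2+z_2^2+z_3^2,\qquad \rho=\sqrt{Q(z)},$$
using the branch $-\pi/2<\arg Q<3\pi/2$. The 3-D kernels are $G(z)=e^{i\kappa\rho}/\rho$ with $\kappa\ge0$. The 2-D kernels are $\log\rho$ (for $\kappa=0$) and $H_0^{(1)}(\kappa\rho)$, where $\mathbb C^2$ is identified with $\{z_3=0\}$.

The sources and targets form a set $X$ of $N$ points with diameter $D$. We wish to evaluate $\sum_{y\ne x}G(x-y)\sigma_y$ at every target $x$. The constants $c$ and $C$, and those implied by $O$ and $\asymp$, are absolute unless stated otherwise.

### 2.2. Geometric assumptions

**Assumption 2.1.** For some $\Lambda\ge2$ and all $x,y\in X$,
$$\Im Q(x-y)\ge0,\qquad |Q(x-y)|\ge |x-y|^2/\Lambda. \tag{2.1}$$

Since $\Im Q(z)=2\,\Re z\cdot\Im z$, the first condition says that $X$ is *monotone*. We call $X$ *Cartesian* if, in addition, $\Im (x_j-y_j)^2\ge0$ for each $j$ and all $x,y\in X$. We call it *planar* if $x_3$ is constant on $X$.

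The following familiar sector estimate relates $\Lambda$ to the slope.

**Lemma 2.1.** *Let $\Im x=\psi(\Re x)$ on $X$. Suppose that either*

1. *$\psi(x)=(\psi_1(x_1),\psi_2(x_2),\psi_3(x_3))$, with each $\psi_j$ nondecreasing and $L$-Lipschitz, or*
2. *$\psi$ is the gradient of a $C^2$ function whose Hessian lies between $0$ and $LI$.*

*Then (2.1) holds with $\Lambda=\max(2,\sqrt{1+L^2})$. In the first case $X$ is Cartesian.*

*Proof.* In both cases $z=x-y$ equals $(I+iA)a$, with $a$ real, $A$ real symmetric and $0\le A\le LI$. After a real rotation, which is unnecessary in the first case, $A$ is diagonal. Each nonzero $z_j^2$ then has argument in $[0,2\theta]$, where $\theta=\arctan L$. Hence $\Im z_j^2\ge0$ and $\Re(e^{-i\theta}Q(z))\ge|z|^2\cos\theta$. ∎

### 2.3. Translation schemes

A lower bound requires a definition of an FMM.

**Definition 2.1 (Translation scheme).** A *translation scheme* is a finite directed acyclic graph with the following data.

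- Each source is an input node, with no incoming edges. Each target is an output node, with no outgoing edges.
- Each node $p$ holds an *expansion* in $\mathbb C^{k_p}$, where $k_p=1$ at inputs and outputs.
- Each edge $p\to q$, called a *translation*, carries a $k_q\times k_p$ matrix. Inputs hold the densities, and every other node holds the sum of its translated incoming expansions.
- There is at most one path from any input to any output.

The *cost* of the scheme is $\sum_{p\to q}k_pk_q$. If the scheme applies the matrix $\widetilde G$, it has *precision* $\epsilon$ when, for all $x\neq y$, the error $|\widetilde G(x,y)-G(x-y)|$ is at most $\epsilon|G(x-y)|$ for a 3-D kernel, or at most $\epsilon$ for a 2-D kernel.

The path condition says that each interaction is accounted for once. It holds for tree codes, for classical, kernel-independent and directional FMMs, for $\mathcal H$- and $\mathcal H^2$-matrices, and for butterfly factorizations. It fails for FFT convolution and for kernel-splitting methods such as [13].

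## 3. Analytic preliminaries

### 3.1. Null coordinates and complex rotations

We write
$$u=z_1+iz_2,\quad v=z_1-iz_2,\quad w=z_3,\qquad Q=uv+w^2,$$
and call $\zeta=w/u$ the *slope* of $z$. Exchanging $u$ with $v$ and permuting the $z_j$ cyclically gives six such *charts*. The mean of $|u|^2$ over the charts is $\frac23|z|^2$.

For a chart, $h>0$ and $\omega\in\mathbb C$, define the linear map
$$T_{h,\omega}(u,v,w)=\Big(u,\ \frac{v+2\omega w-\omega^2u}{h^2},\ \frac{w-\omega u}{h}\Big).$$
Where $u\ne0$, it acts by
$$(u,\zeta,Q)\mapsto\big(u,\ (\zeta-\omega)/h,\ Q/h^2\big). \tag{3.1}$$
In particular, $hT_{h,\omega}$ is a complex rotation. It also follows that
$$T_{h',\omega'}T_{h,\omega}^{-1}=T_{h'/h,\,(\omega'-\omega)/h}, \tag{3.2}$$
and that $T_{h,\omega}^{-1}(u,v,w)=(u,\ h^2v-2h\omega w-\omega^2u,\ hw+\omega u)$. For $h\le1$ and $|\omega|\le17$ we therefore have
$$\|T_{h,\omega}\|\le Ch^{-2},\qquad\|T_{h,\omega}^{-1}\|\le C. \tag{3.3}$$

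### 3.2. Expansions and translation operators

**Definition 3.1 (Admissible block).** Let $A,B\subset X$. The block $A\times B$ is *admissible*, with center $z_0\in A-B$, if $z_0\neq0$ and
$$|Q(z_0+t(z-z_0))-Q(z_0)|\le\tfrac12|Q(z_0)|$$
for all $z\in A-B$ and all complex $t$ with $|t|\le2$.

This inequality is invariant under dilations and complex rotations, although Euclidean separation is not.

**Lemma 3.1 (Truncation error).** *Under Assumption 2.1, let $A\times B$ be admissible, and let $G_P$ be the Taylor polynomial of $G$ of degree $P$ at $z_0$. Then $G_P(x-y)$ has precision $Ce^{3\kappa D}2^{-P}$ on $A\times B$.*

*Proof.* Write $G=f\circ Q$. The disk $|\xi-Q(z_0)|\le\frac12|Q(z_0)|$ lies in the sector $-\pi/6\le\arg\xi\le7\pi/6$, where $f$ is analytic. On this disk $|\xi|\le\frac32D^2$.

Fix $z\in A-B$. The function $g(t)=G(z_0+t(z-z_0))$ is analytic for $|t|\le2$, and $G_P(z)$ is its degree-$P$ Taylor polynomial evaluated at $t=1$. Cauchy's estimate gives
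$$|G(z)-G_P(z)|\le2^{-P}\max_{|t|=2}|g(t)-g(0)|.$$
For the 3-D kernels, $|f(\xi)|\le\sqrt3\,e^{3\kappa D}|G(z)|$ on the disk. For the 2-D kernels, $|g(t)-g(0)|$ is at most the maximum of $|\xi f'(\xi)|$ on the disk. This quantity is $1/2$ for the logarithm. For the Hankel function it is $\frac12|\kappa\sqrt\xi\,H_1^{(1)}(\kappa\sqrt\xi)|\le Ce^{2\kappa|\xi|^{1/2}}\le Ce^{3\kappa D}$. ∎

As in a Taylor-based FMM, the *multipole expansion* of a set $B$ is the list of moments $\sum_{y\in B}\sigma_y(y-c_B)^{\gamma}$, $|\gamma|\le P$, about a point $c_B\in B$. A *local expansion* is a polynomial of degree at most $P$ in $x\in\mathbb C^3$. Both have length $\binom{P+3}3$.

Changes of center (M2M and L2L) are exact. The M2L translation of a block sends the moments of $B$ to the polynomial $\sum_{y\in B}\sigma_yG_P(x-y)$. Lemma 3.1 thus accounts for the entire error, however many changes of center are made.

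### 3.3. Nearly null vectors

Fix a chart and $0<h\le1$, and let
$$\mathcal N_h=\{z:\ |z|\le1,\ |u|\ge1/16,\ |Q(z)|\le2h^2\}.$$
Covering the slopes of all of $\mathcal N_h$ takes about $h^{-2}$ disks of radius $h$. Monotonicity halves this exponent.

**Lemma 3.2 (Slopes of a monotone set).**

1. *If $W\subset\mathcal N_h$ and $\Im Q(z-z')\ge0$ for all $z,z'\in W$, then the slopes of $W$ can be covered by $O(1/h)$ disks of radius $h$.*
2. *If $z\in\mathcal N_h$ and $\Im z_j^2\ge0$ for each $j$, then $\zeta(z)$ is within $Ch$ of the set $\Gamma=\mathbb R\cup i\mathbb R\cup\{|\zeta|=1\}$.*

*Proof.* (1) Substituting $w=u\zeta$ and $v=Q/u-u\zeta^2$ gives the identity
$$Q(z-z')=uu'(\zeta-\zeta')^2+\Big(1-\frac{u'}u\Big)Q(z)+\Big(1-\frac u{u'}\Big)Q(z').$$
Hence $\Im[uu'(\zeta-\zeta')^2]\ge-Ch^2$ for $z,z'\in W$.

Divide $W$ into 16 parts, on each of which $|\arg u-\theta|\le\pi/16$ for some $\theta$. For $z,z'$ in one part, put $\delta=e^{i(\theta+\pi/4)}(\zeta-\zeta')$. Then $uu'(\zeta-\zeta')^2=-i|uu'|e^{i\gamma}\delta^2$ with $|\gamma|\le\pi/8$, and so
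$$\Re(e^{i\gamma}\delta^2)\le Ch^2.$$
If $\delta$ makes an angle of at most $\pi/8$ with the real axis, the left side is at least $|\delta|^2\cos(3\pi/8)$. Otherwise $|\Im\delta|\ge|\delta|\sin(\pi/8)$. In either case,
$$|\zeta-\zeta'|\le C\big(h+|\ell(\zeta)-\ell(\zeta')|\big),\qquad \ell(\zeta)=\Im(e^{i(\theta+\pi/4)}\zeta).$$
Since $|\zeta|\le16$, the values of $\ell$ lie in $O(1/h)$ intervals of length $h$. The slopes belonging to one interval form a set of diameter $O(h)$, which proves the claim.

(2) We may assume $h\le1/64$, since $\zeta$ is bounded. Form $z^*$ by deleting from each coordinate of $z$ the smaller, in modulus, of its real and imaginary parts. Then
$$|z-z^*|^2\le\sum_j\Re z_j\,\Im z_j=\tfrac12\Im Q(z)\le h^2.$$
It follows that $|u(z^*)|\ge1/32$, $|\zeta(z)-\zeta(z^*)|\le Ch$ and $|Q(z^*)|\le Ch$.

Consider the two coordinates of $z^*$ that enter $u$. If one is real and the other imaginary, then $\zeta(z^*)\in\mathbb R\cup i\mathbb R$. Otherwise $|v|=|u|$ at $z^*$, and there $\big||\zeta|^2-1\big|\le|Q|/|u|^2\le Ch$. ∎

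## 4. The directional partition

In this section we partition the pairs of distinct points of $X$ into admissible blocks, under Assumption 2.1. We sort the pairs first by distance and then by direction.

### 4.1. Scales and charts

For $s\in2^{\mathbb Z}$, an *$s$-box* is a half-open cube of the grid $(s/128)\mathbb Z^6$ in $\mathbb C^3=\mathbb R^6$. Two $s$-boxes are *well separated* if their integer indices differ by at least 16 in some coordinate. This property passes from parents to children. Each pair $(x,y)$ of distinct points therefore has a unique *scale* $s$, at which its $s$-boxes are well separated and its $2s$-boxes are not.

Let $d$ be the difference of the centers of these $s$-boxes. Then $|d|\ge s/8$ and $|x-y-d|\le\sqrt6\,s/128$. We assign to the pair of boxes a chart maximizing $|u(d)|$, so that $|u(d)|\ge\sqrt{2/3}\,|d|$. For planar $X$ we use only the two charts with $w=z_3$, and the same inequality holds.

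The normalized difference $z=(x-y)/s$ then satisfies
$$\tfrac1{16}\le|z|\le1,\qquad|u(z)|\ge\tfrac1{16},\qquad|\zeta(z)|\le16,\qquad\tfrac1{256\Lambda}\le|Q(z)|\le1. \tag{4.1}$$

### 4.2. List generation

A *direction* $\alpha$ consists of a chart, a power of two $h\in[1/(16\sqrt\Lambda),1]$, and a point $\omega\in h(\mathbb Z+i\mathbb Z)$ with $|\omega|\le17$. We write $T_\alpha=T_{h,\omega}$. In each chart, let
$$Z=\{z:\ \tfrac1{16}\le|u|\le2,\ |\zeta|\le1,\ \tfrac14\le|Q|\le1\}.$$
This set is compact, and $|z|\ge1/2$ on it. Fix an absolute constant $0<\eta\le1/100$ such that
$$|Q(z+e)-Q(z)|\le\tfrac1{32},\qquad|\zeta(z+e)|\le2\qquad\text{for } z\in Z,\ |e|\le10\eta. \tag{4.2}$$

An *$(\alpha,s)$-cell* is the preimage under $T_\alpha/s$ of a half-open cube of the grid $(\eta/\sqrt6)\mathbb Z^6$. We say that $\alpha$ *accepts* a pair $(x,y)$ of scale $s$ if the pair has the chart of $\alpha$, and the $(\alpha,s)$-cells of $x$ and $y$ contain points $x',y'\in\mathbb C^3$ with $T_\alpha(x'-y')/s\in Z$. In that case $T_\alpha z$ is within $2\eta$ of $Z$, so (3.1) and (4.2) give
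$$h^2/8\le|Q(z)|\le2h^2,\qquad|\zeta(z)-\omega|\le2h. \tag{4.3}$$
In particular, $z\in\mathcal N_h$.

Every pair is accepted by some direction. Indeed, by (4.1) we can choose $h$ with $h^2/4\le|Q(z)|\le h^2$ and $\omega$ with $|\zeta(z)-\omega|\le h$, and then $T_\alpha z\in Z$. We fix an ordering of the directions, and say that a pair is *owned* by the first direction that accepts it.

Call $\alpha'$ a *neighbor* of $\alpha$ if it has the same chart, $h/4\le h'\le4h$ and $|\omega-\omega'|\le10h$. A direction has $O(1)$ neighbors, including itself. By (4.3), two directions that accept the same pair are neighbors.

Finally, let $Y\subset X$. An *$(\alpha,s)$-cluster* of $Y$ is a maximal set of points of $Y$ that share an $s$-box and share an $(\alpha',s)$-cell for every neighbor $\alpha'$ of $\alpha$.

**Lemma 4.1 (Interaction lists).** *For each $\alpha$ and $s$, the following hold.*

1. *The pairs in $Y\times Y$ of scale $s$ owned by $\alpha$ form a disjoint union of blocks $A\times B$, where $A$ and $B$ are $(\alpha,s)$-clusters.*
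2. *Each $(\alpha,s)$-cell contains $O(1)$ clusters, and each cluster occurs in $O(1)$ of these blocks.*
3. *Each block is admissible. For an absolute $c_0>0$, it remains admissible if $A$ and $B$ are enlarged by points of $X$ within distance $c_0s/\Lambda$ of them.*

*Proof.* (1) The $s$-boxes of $x$ and $y$ determine whether the pair has scale $s$, and they determine its chart. Their cells then determine which neighbors of $\alpha$ accept it. Ownership by $\alpha$ is therefore constant on each product of clusters.

(2) By (3.3), a cell has diameter $O(s)$ and so meets $O(1)$ boxes. By (3.2), $\|T_{\alpha'}T_\alpha^{-1}\|\le C$ for each neighbor $\alpha'$, so the cell meets $O(1)$ cells of $\alpha'$. Hence it contains $O(1)$ clusters. Since $Z$ is bounded, it forms accepted pairs with only $O(1)$ other cells.

(3) Choose $(x_0,y_0)$ in the original block and put $z_0=x_0-y_0$. Then $T_\alpha z_0/s$ is within $2\eta$ of some $z_*\in Z$. By (3.3), $\|T_\alpha\|\le C\Lambda$, so we can choose $c_0$ with $c_0\|T_\alpha\|/\Lambda\le\eta$.

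For $(x,y)$ in the enlarged block, $e=x-y-z_0$ satisfies $|T_\alpha e|/s\le4\eta$. Thus $T_\alpha(z_0+te)/s$ stays within $10\eta$ of $z_*$ for $|t|\le2$. By (4.2), the value of $Q$ there differs by at most $1/16$ from its value at $t=0$, which has modulus at least $7/32$. Since $T_\alpha/s$ multiplies $Q$ by a constant, the block is admissible. ∎

## 5. The multi-level algorithm

To sum over scales without assumptions on the distribution of the points, we use a version of the counting argument for well-separated pairs.

**Lemma 5.1.** *Let $Y\subset\mathbb C^3$ have $N$ points, and let $m\ge1$ be an integer. For $s\in2^{\mathbb Z}$, let $Y(s)$ consist of the $x\in Y$ for which some $y\in Y$ satisfies $2^{-m}s\le|x-y|\le2^ms$. Let $b(s)$ be the least number of balls of radius $2^{-m}s$ that cover $Y(s)$. Then $\sum_sb(s)\le(4m+8)N$.*

*Proof.* Set $W_j=Y$ for all sufficiently negative $j$. Inductively, let $W_{j+1}$ be a maximal subset of $W_j$ with mutual distances greater than $2^{j+1}$. Every point of $Y$ is at distance less than $2^{j+1}$ from $W_j$.

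Given $s$, define $j$ by $2^j=2^{-m-2}s$, and put $j'=j+2m+4$. Map each point of $Y$ to a nearest point of $W_j$, and let $R$ be the image of $Y(s)$. Then $b(s)\le|R|$.

Each $p\in R$ has a partner $p'\in W_j$ with $0<|p-p'|\le2^{j'-1}$, namely the image of the corresponding $y$. If $p\in W_{j'}$, then $p'\notin W_{j'}$, and distinct such $p$ have distinct partners. Hence $|R|\le2|W_j\setminus W_{j'}|$. A given point belongs to $W_j\setminus W_{j'}$ for at most $2m+4$ scales. ∎

**Theorem 5.2 (Upper bound).** *Under Assumption 2.1, for each kernel of Section 2.1 and each $P\ge0$, there is a translation scheme with expansions of length at most $\binom{P+3}3$ and precision $Ce^{3\kappa D}2^{-P}$. Its number of translations is*
$$\begin{cases}O(N\log\Lambda)&\text{if $X$ is planar,}\\ O(N\sqrt\Lambda)&\text{if $X$ is Cartesian,}\\ O(N\sqrt\Lambda\log\Lambda)&\text{in general.}\end{cases}$$

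*Proof. Planar and Cartesian sets.* Apply Lemma 4.1 with $Y=X$ at every scale, and keep only the directions that accept some pair.

If $X$ is planar, every slope is zero, so $|\omega|\le2h$ by (4.3). This leaves $O(\log\Lambda)$ directions. If $X$ is Cartesian, (4.3) and Lemma 3.2(2) place $\omega$ within $Ch$ of $\Gamma$. This leaves $O(1/h)$ directions for each $h$, and $O(\sqrt\Lambda)$ in all. It therefore suffices to use $O(N)$ translations for each direction.

Fix $\alpha$. Boxes and cells at scale $s$ refine those at scale $2s$, and hence so do clusters. The distinct clusters at all scales thus form a forest under inclusion. Its leaves are the single points, and it has fewer than $2N$ nodes.

If $\alpha$ accepts $(x,y)$ at scale $s$, then $s/4\le|T_\alpha x-T_\alpha y|\le Cs$. Lemma 5.1, applied to $T_\alpha X$ with $m=O(1)$, shows that only $O(N)$ cells meet accepted pairs, counted over all scales. By Lemma 4.1(2), $\alpha$ has $O(N)$ blocks.

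We now make an upward M2M pass through the forest, one M2L translation for each block, and a downward L2L pass. The results for the different directions are added at the targets.

*General sets.* Choose $m\ge4$ with $m=O(\log\Lambda)$ and $2^{-m}\le c_0/\Lambda$. At scale $s$, call the nonempty intersections of $X$ with $2^{-m}s$-boxes *grains*. Apply Lemma 4.1 to a set $Y$ containing one representative of each grain, and then replace each representative by its grain. Each grain lies in one $s$-box and has diameter at most $c_0s/\Lambda$. We therefore obtain a partition of all pairs of scale $s$ into admissible blocks.

Call a grain *active* if it occurs in a block. By (4.1) and Lemma 5.1, there are $O(N\log\Lambda)$ active grains, counted over all scales.

Fix a scale $s$, a representative $x$, a chart and a value of $h$. Consider the vectors $(x-y)/s$ for which $(x,y)$ or $(y,x)$ has scale $s$ and is accepted by a direction with this chart and this $h$. These vectors lie in $\mathcal N_h$. Their differences are positive multiples of differences of points of $X$, so Lemma 3.2(1) applies. Since $\zeta(-z)=\zeta(z)$, (4.3) leaves $O(1/h)$ possible values of $\omega$. Summing over $h$, each active grain belongs to $O(\sqrt\Lambda)$ clusters that occur in blocks.

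The multipole expansions of all grains come from one upward pass through the forest of distinct nonempty sets $X\cap\text{box}$, which has fewer than $2N$ nodes. We translate from each active grain to its clusters, apply M2L to each block, translate back to the grains, and make one downward pass. By Lemma 4.1(2), this uses $O(N\sqrt\Lambda\log\Lambda)$ translations.

*Correctness.* In both constructions, the paths from $y$ to $x$ correspond bijectively to the blocks containing $(x,y)$. There is exactly one such block when $x\ne y$, and Lemma 3.1 gives the precision. ∎

Precision $\epsilon\le1/2$ is obtained with $P=O(\log(1/\epsilon)+\kappa D)$, independently of $\Lambda$. Each translation costs $O(P^6)$. Together with Lemma 2.1, this gives the upper bounds stated in the introduction.

**Remark 5.1.** Theorem 5.2 counts the work of applying the scheme. To build the lists for one direction at one scale, it suffices to sort $N$ integer vectors of bounded length and look up $O(1)$ cell offsets for each. For planar and Cartesian sets the relevant directions are known in advance. For a general set, this precomputation examines all $O(\Lambda)$ directions.

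## 6. A lower bound for two parallel interfaces

### 6.1. Geometric assumptions

We take two horizontal planes at unit distance, in a region where only $x_1$ is scaled. Throughout this section $G=e^{i\kappa\rho}/\rho$ with $0\le\kappa\le1$.

**Assumption 6.1.** Let $L\ge2$, and let $g:[0,3]\to\mathbb R$ satisfy $1/L\le g'\le2/L$. Let $\mathcal T\subset[0,3]$ be a grid that contains both endpoints and has gaps in $[1/L,2/L]$. Let $\mathcal B\subset\mathbb R$ be a grid of $n\ge\sqrt L$ points with gaps in $[22/\sqrt L,44/\sqrt L]$. The targets and sources are
$$x=(g(t)+it,\ b,\ 1),\qquad y=(g(t')+it',\ b',\ 0),$$
where $t,t'\in\mathcal T$, $t'\le1\le t$, and $b,b'\in\mathcal B$.

These points lie on a deformation of the first type in Lemma 2.1, with $\psi_1=g^{-1}$ and $\psi_2=\psi_3=0$. Their number is $N\asymp nL$. Up to a constant factor, $N$ can thus take any value above $L^{3/2}$.

Put $\tau=t-t'$, $\beta=b-b'$, $\phi=\sqrt{1+\beta^2}$ and $a=g(t)-g(t')$. Then
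$$Q(x-y)=(\phi-\tau+ia)(\phi+\tau-ia).$$
If $\tau\ge1/2$, then $a\asymp1/L$. Otherwise $\phi-\tau\ge1/2$. Consequently,
$$L\,|Q(x-y)|\asymp\phi\,(1+L|\tau-\phi|). \tag{6.1}$$
The kernel therefore has a narrow ridge along the hyperbola $\tau=\phi$.

### 6.2. Incidences and rank

For $j\in\mathbb Z$, define the sets of target–source pairs
$$E_j=\{(x,y):\ |\beta|\le6,\ j\le L(\tau-\phi)<j+1\},\qquad I=E_0\cup E_1.$$
We call the pairs in $I$ *incidences*. We use the following extension of the Szemerédi–Trotter theorem.

**Theorem 6.1 (Fox, Pach, Sheffer, Suk and Zahl [10, Theorem 1.1]).** *Let $A,B\subset\mathbb R^2$ be finite. Let $E\subset A\times B$ be defined by a Boolean combination of at most $d$ polynomial inequalities of degree at most $d$. If $E$ contains no complete bipartite graph $K_{2,2}$, then*
$$|E|\le C_d\big((|A||B|)^{2/3}+|A|+|B|\big).$$

**Lemma 6.2.** *Under Assumption 6.1, $|I|\ge cN\sqrt L$. Moreover, for every $j$, every set $A$ of targets and every set $B$ of sources,*
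$$|E_j\cap(A\times B)|\le C\big((|A||B|)^{2/3}+|A|+|B|\big). \tag{6.2}$$

*Proof.* There are at least $nL/2$ sources. For each source, at least $\sqrt L/44$ values $b\in\mathcal B$ satisfy $|\beta|\le1$. For each such $b$, the number $t'+\phi$ lies in $[1,3]$. Hence $[t'+\phi,\,t'+\phi+2/L)$ contains a point of $\mathcal T$, which gives an incidence. This proves the first claim.

The set $E_j$ is defined by a bounded number of inequalities of degree at most two in $(t,b)$ and $(t',b')$. By Theorem 6.1, it remains to exclude $K_{2,2}$.

Suppose that two targets and two sources form four pairs in $E_j$. The targets have different values of $b$, since otherwise their values of $t$ would differ by less than $1/L$. Likewise the sources have different values of $b'$. The alternating sum of the four values of $\tau-\phi$ has modulus less than $2/L$, and the terms $\tau$ cancel from it. What remains is, up to sign, the integral of $\phi''(b-b')$ over a rectangle whose sides are at least $22/\sqrt L$. On this rectangle $|\beta|\le6$, so $\phi''\ge37^{-3/2}$. The integral is at least $484\cdot37^{-3/2}/L>2/L$, a contradiction. ∎

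Next we show that a block with many disjoint incidences has large rank. The proof uses the standard trace inequality for perturbed identity matrices; see [1].

**Lemma 6.3 (Rank bound).** *Under Assumption 6.1, let $\widetilde G$ have precision $1/2$. Suppose that a submatrix of $\widetilde G$ has rank $r$ and contains $m\ge1$ incidences, no two of which share a source or a target. Then*
$$m^{2/3}\le Cr\log(2\min(r,L)).$$

*Proof.* Let $M$ be the $m\times m$ submatrix of $\widetilde G/\sqrt L$ that has these incidences on its diagonal. We have $|e^{i\kappa\rho}|\le1$ for all pairs, and $|e^{i\kappa\rho}|\ge c$ on $I$. By (6.1), the diagonal entries of $M$ have modulus at least $c$, and every entry satisfies
$$|M(x,y)|^2\le\frac C{\phi\,(1+L|\tau-\phi|)}.$$
After multiplying the rows by unimodular scalars, we may assume that $\operatorname{tr}M\ge cm$.

We estimate the squared Frobenius norm in three parts.

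- By (6.2), each $E_j$ contains $O(m^{4/3})$ entries of $M$, and $E_j$ is empty for $|j|>8L$. The sets $E_j$ with $|j|\le m$ therefore contribute $O(m^{4/3}\log(2\min(m,L)))$.
- The sets $E_j$ with $|j|>m$ contribute at most $m^2\cdot C/m$.
- If $|\beta|>6$, then $\phi-\tau\ge\phi/2$, so $|M(x,y)|^2\le C/(L\beta^2)$. In a given row, and for an integer $d\ge6$, at most $\min(m,CL^{3/2})\le Cm^{1/3}L$ entries have $d<|\beta|\le d+1$. Summing over $d$ and over the rows gives $O(m^{4/3})$.

Since $|\operatorname{tr}M|^2\le r\|M\|_F^2$, we obtain $m^{2/3}\le Cr\log(2\min(m,L))$. This implies $m\le Cr^2$, so $m$ may be replaced by $r$ inside the logarithm. ∎

### 6.3. The cost of a translation scheme

**Theorem 6.4 (Lower bound).** *Under Assumption 6.1, with $0\le\kappa\le1$, every translation scheme with precision $1/2$ and expansions of length at most $k$ has cost at least*
$$\frac{c\,N\sqrt L}{\log^2(2\min(k,L))}.$$

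*Proof.* Delete all nodes that lie on no path from an input to an output. Let $\mathcal C$ be the remaining cost, and put $\lambda=\log(2\min(k,L))$.

*Ranks.* For a node $p$, let $B_p$ be the set of sources from which $p$ can be reached, and $A_p$ the set of targets that can be reached from $p$. Let $r_p\ge1$ be the rank of $\widetilde G$ on $A_p\times B_p$. For every pair in this block the unique path passes through $p$, so $r_p\le k_p$.

If $p$ is not an output, then $A_p=\bigcup_{p\to q}A_q$, and $B_p\subset B_q$ for each such $q$. Hence $r_p\le\sum_{p\to q}r_q$, and so $r_p^2\le\sum_{p\to q}k_pk_q$. Each output has rank one and has an incoming edge. Therefore
$$\sum_pr_p^2\le2\,\mathcal C. \tag{6.3}$$

*Covers.* For an internal node $p$, choose a maximal family of pairwise disjoint incidences in $A_p\times B_p$, and let $V_p$ be the set of their endpoints. For an input or output, let $V_p$ consist of the point itself. In both cases, every incidence in $A_p\times B_p$ has an endpoint in $V_p$. By Lemma 6.3,
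$$n_p:=|V_p|^{2/3}\le C\lambda r_p. \tag{6.4}$$

Let $(x,y)\in I$, and follow the path from $y$ to $x$. At each node $p$ of this path, $V_p$ contains $x$ or $y$. The first of these sets is $\{y\}$ and the last is $\{x\}$. Let $q$ be the first node with $x\in V_q$, and let $p$ be its predecessor. Then $y\in V_p$. Thus every incidence joins $V_p$ to $V_q$ for some edge $p\to q$.

*Counting.* Assign each edge to an endpoint at which $|V_p|$ is largest. For a node $p$, let $J_p$ be the set of other endpoints of the edges assigned to it, and put $U_p=\bigcup_{q\in J_p}V_q$. Each $n_p$ is either zero or at least one, and $n_q\le n_p$ for $q\in J_p$. Hence
$$|U_p|^{2/3}\le\sum_{q\in J_p}n_q,\qquad|U_p|\le\sum_{q\in J_p}n_pn_q,\qquad|V_p|\le n_p^2.$$
By (6.2), the number of incidences joining $V_p$ to $U_p$ is at most $C\big(n_p^2+\sum_{q\in J_p}n_pn_q\big)$. Summing over $p$ and using (6.3) and (6.4), we find
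$$|I|\le C\lambda^2\Big(\sum_pr_p^2+\sum_{p\to q}r_pr_q\Big)\le C\lambda^2\,\mathcal C.$$
Lemma 6.2 completes the proof. ∎

**Remark 6.1.** Between the two planes, the Laplace double layer kernel is $\rho^{-3}$. For this kernel we normalize $M$ by $L^{-3/2}$, and the harmonic sum in Lemma 6.3 becomes the convergent sum $\sum_j(1+|j|)^{-3}$. The same proof then gives a cost of at least $cN\sqrt L$, with no logarithm and no restriction on $k$.

**Remark 6.2.** Our cost treats translations as dense matrices. Since the number of translations is at least $\mathcal C/k^2$, diagonal or otherwise structured translations cannot lower the exponent $1/2$ when $k=L^{o(1)}$.

## 7. Discussion and Conclusion

Theorems 5.2 and 6.4 determine how the cost of a complex-coordinate FMM depends on the slope. Consider the 3-D Laplace kernel at a fixed precision $\epsilon\le1/2$, coordinatewise monotone deformations with Lipschitz constant $L\ge2$, and $N\ge CL^{3/2}$ points. The least worst-case cost of a translation scheme lies between $cN\sqrt L/\log^2L$ and $C_\epsilon N\sqrt L$. If expansion lengths are bounded by a sufficiently large constant depending on $\epsilon$, it is of exact order $N\sqrt L$.

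Taking $N\asymp L^{3/2}$ gives examples that cost at least $cN^{4/3}/\log^2N$. In three dimensions, monotonicity without a bound on the slope therefore does not permit translation schemes of nearly linear cost.

These are worst-case results in exact arithmetic. We have not optimized the constants or implemented the algorithm, and we do not expect it to compete with [11] when $L<1$. The lower bound concerns translation schemes only. For instance, if both grids in Assumption 6.1 are uniform and $g$ is linear, the sum is a convolution and the FFT evaluates it faster.

Three questions remain open. We do not know whether the factor $\log\Lambda$ is necessary for general monotone sets. Our expansion degree grows with $\kappa D$, so the joint dependence on slope and frequency is undetermined. Finally, we do not know whether the lower bound extends to kernel-splitting methods.

## References

[1] N. Alon, Perturbed identity matrices have high rank: proof and applications, *Combin. Probab. Comput.* 18 (2009).

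[2] S. Arya, T. Malamatos and D. M. Mount, The effect of corners on the complexity of approximate range searching, *Discrete Comput. Geom.* 41 (2009).

[3] A.-S. Bonnet-Ben Dhia, L. M. Faria and C. Pérez-Arancibia, A complex-scaled boundary integral equation for time-harmonic water waves, *SIAM J. Appl. Math.* 84 (2024).

[4] P. B. Callahan and S. R. Kosaraju, A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields, *J. ACM* 42 (1995).

[5] E. Candès, L. Demanet and L. Ying, Fast computation of Fourier integral operators, *SIAM J. Sci. Comput.* 29 (2007).

[6] B. Chazelle, Lower bounds for off-line range searching, *Discrete Comput. Geom.* 17 (1997).

[7] B. Engquist and L. Ying, Fast directional multilevel algorithms for oscillatory kernels, *SIAM J. Sci. Comput.* 29 (2007).

[8] C. L. Epstein, L. Greengard, J. Hoskins, S. Jiang and M. Rachh, Complex scaling for the Helmholtz equation with Dirichlet boundary conditions in a perturbed half-space, *SIAM J. Numer. Anal.* 64 (2026).

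[9] J. Erickson, New lower bounds for Hopcroft's problem, *Discrete Comput. Geom.* 16 (1996).

[10] J. Fox, J. Pach, A. Sheffer, A. Suk and J. Zahl, A semi-algebraic version of Zarankiewicz's problem, *J. Eur. Math. Soc.* 19 (2017); arXiv:1407.5705.

[11] T. Goodwill, L. Greengard, J. Hoskins, M. Rachh and Y. Wang, Fast multipole method with complex coordinates, arXiv:2509.05458.

[12] L. Greengard and V. Rokhlin, A fast algorithm for particle simulations, *J. Comput. Phys.* 73 (1987).

[13] S. Jiang and L. Greengard, A dual-space multilevel kernel-splitting framework for discrete and continuous convolution, *Comm. Pure Appl. Math.* 78 (2025).

[14] S. Jukna and I. Sergeev, Complexity of linear Boolean operators, *Found. Trends Theor. Comput. Sci.* 9 (2013).

[15] W. Lu, Y. Y. Lu and J. Qian, Perfectly matched layer boundary integral equation method for wave scattering in a layered medium, *SIAM J. Appl. Math.* 78 (2018).

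[16] A. Seeger, C. D. Sogge and E. M. Stein, Regularity properties of Fourier integral operators, *Ann. of Math.* 134 (1991).

[17] T. Wolff, Local smoothing type estimates on $L^p$ for large $p$, *Geom. Funct. Anal.* 10 (2000).
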